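# SURVIVAL AND THE EMPIRICAL CONTENT OF BAYESIAN BANDITS

Claude

*Autonomous unpublished manuscript*

Banks and Sundaram (1992) showed that, in a discounted bandit with independent arms, an arm that is optimal today is played forever with positive probability. This paper proves converses of that result, and so determines what learning from independent, identically distributed rewards implies about behavior. The main theorem characterizes all possible laws of the running minimum of the Gittins index, the process that governs an arm's use in every bandit. A random nonincreasing sequence is attainable if and only if it satisfies one survival inequality at each level it visits. We also characterize all joint laws of an arm's true quality and its tenure. In particular, every distribution with an atom at infinity is the tenure distribution of a stationary matching model. Over a finite observation window, a law of choices between two arms is generated by strictly optimal play if and only if the first choice is nonrandom and the arm last chosen can always be kept to the end. Finitely many types with a common finite support suffice for this last result.

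KEYWORDS: Bandits, Gittins index, survival, testable implications, job matching, secret sharing.

## 1. INTRODUCTION AND SUMMARY

THIS PAPER DETERMINES WHAT THE BAYESIAN BANDIT MODEL PREDICTS about choices when no functional form is imposed. In that model each arm has a fixed, unknown type and generates i.i.d. rewards given its type. The arms are independent, rewards are the only source of information, and the decision-maker discounts geometrically.

Banks and Sundaram (1992), hereafter BS, set out to characterize the length of time for which an arm stays in use. They found one prediction that needs no distributional assumption: an optimal arm survives forever with positive probability. They also gave an example in which the best type is surely discarded, and excluded it by assuming monotone likelihood ratios. This leaves open what else the model predicts. One might expect a good deal, since the technology never changes, the order of the observations is irrelevant, and rewards necessarily carry information about their own mean. We show that, once the index structure is taken into account, survival is the only prediction.

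Our main result concerns the running minimum of an arm's Gittins index, which we call its *ladder*. Optimal play in any bandit is obtained by merging the ladders of its arms. Theorem 4.1 gives a necessary and sufficient condition for a random sequence to be the ladder of an arm with mean rewards in $[0,1]$. At each level, the probability of remaining there forever must be large enough to pay for the expected subsequent decline. Necessity is a quantitative form of the martingale argument in BS. The substance of the theorem is sufficiency, which holds exactly, over the infinite horizon, for every discount factor in $(0,1)$.

Theorem 5.1 answers the question of which arms survive, and for how long. Three elementary conditions characterize the joint laws of quality and tenure. In the stationary bandit of BS, it follows that a tenure distribution is possible if and only if it has an atom at infinity.

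These constructions use a continuum of types. Section 6 returns to finitely many types and obtains exact converses for every finite observation window. With two arms, the only restrictions on the law of choices are a nonrandom first choice and survival (Theorem 6.1). For laws of full support, the types can even be ranked by first-order stochastic dominance. In the stationary bandit, any finite list of separation hazards in $[0,1)$ can occur (Theorem 6.2).

The results bear on job matching. The normal model of Jovanovic (1979) yields a separation hazard that first rises and then falls, a pattern documented by Farber (1994). Mortensen (1988) and Nagypál (2007) ask whether learning about match quality can be distinguished from the accumulation of job-specific skill. We find that learning by itself implies no shape for the hazard. Moreover, for any finite set of jobs, no test based on choices has power against independent arms with arbitrary reward dynamics (Corollary 4.2). These conclusions concern an observer who does not see the rewards. One who does can test their exchangeability directly.

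We close with the related literature. Incomplete learning in bandits goes back to Rothschild (1974); see also Brezzi and Lai (2000). The ladder is the lower envelope of Mandelbaum (1986) and the prevailing charge of Weber (1992). Theorem 4.1 is similar in spirit to characterizations of the extrema of martingales, such as Rogers (1993). Shmaya and Yariv (2016), de Oliveira and Lamba (2019), and Deb and Renou (2021) study which dynamic choices can be explained by information, and Koh and Sanguanmoo (2024) characterize the stopping times that information can induce. Two of the conditions in Theorem 5.1 are obedience constraints of the kind used there. The information structures in that literature can be chosen separately from payoffs and can vary over time. Here the signals must be conditionally i.i.d. and must be the payoffs themselves. Piermont and Teper (2019) study the different question of identifying beliefs from preferences over bandit strategies. One of our tools is the secret sharing scheme of Shamir (1979); schemes for infinitely many parties are developed by Komargodski, Naor, and Yogev (2016).

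Section 2 describes the framework and Section 3 supplies two lemmas. Sections 4, 5, and 6 contain the characterizations, and Section 7 lists open questions. Longer proofs are in the Appendices.

## 2. THE FRAMEWORK

An *arm* consists of a standard Borel space of types, a prior on that space, and a measurable family of reward distributions $f_\omega$. Each $f_\omega$ has a finite mean $R_\omega$, and $\sup_\omega|R_\omega|<\infty$. A type is drawn once from the prior. Its mean, denoted $\theta$, is the arm's *quality*. Given the type, the rewards $r_1,r_2,\ldots$ are independent with distribution $f_\omega$. Let $\mathcal F_t$ be the completed sigma field generated by the first $t$ rewards. An arm is *finite* if it has finitely many types and their reward distributions have a common finite support.

A *bandit* is a collection of independent arms. It is *stationary* if it consists of countably many copies of one arm. The principal plays one arm per period and maximizes the expected discounted sum of the qualities of the arms played. (Given the types and the past, quality is expected reward.) The discount factor $\delta\in(0,1)$ is fixed throughout, and $\delta^\infty=0$.

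The *index* of an arm after $t$ plays is

$$
G_t=\operatorname*{ess\,sup}_{\nu>t}\frac{E[\theta(1-\delta^{\nu-t})\mid\mathcal F_t]}{E[1-\delta^{\nu-t}\mid\mathcal F_t]},\tag{2.1}
$$

where $\nu$ ranges over stopping times, possibly infinite. This is $1-\delta$ times the dynamic allocation index of BS. Taking $\nu=t+1$ gives $G_t\ge E[\theta\mid\mathcal F_t]$. We use two standard facts.

**(A)** A strategy is optimal if and only if it almost surely always plays an arm of largest index. See Gittins and Jones (1974) for finitely many arms. For stationary bandits see Theorem 4.1 of BS, whose argument does not need finitely many types.

**(B)** If $\lambda$ is bounded and $\mathcal F_t$-measurable, and $\nu=\min\{s>t:G_s<\lambda\}$, then $E[(\theta-\lambda)(1-\delta^{\nu-t})\mid\mathcal F_t]$ has the same sign (positive, zero, or negative) as $G_t-\lambda$. This holds because $\nu$ is an optimal time to stop when each play costs $\lambda$; see Whittle (1982) or Gittins (1989).

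The *ladder* of the arm is $L_t=\min_{s\le t}G_s$. The *merge* of nonincreasing sequences $\ell^1,\ldots,\ell^N$ is the sequence of choices that always selects the lowest-numbered $i$ maximizing $\ell^i_{n_i}$, where $n_i$ counts earlier selections of $i$. Merging the ladders of a bandit is optimal. Indeed, the merge leaves an arm only when its ladder has just fallen, so every waiting arm has index equal to its ladder, and (A) applies.

For a bounded nonincreasing sequence $\ell$, define its *drop times* and *levels* by

$$
\sigma_0=0,\qquad y_k=\ell_{\sigma_k},\qquad \sigma_{k+1}=\min\{t:\ell_t<y_k\},
$$

with $\min\emptyset=\infty$. Once a drop time is infinite, so are all later ones. When $\sigma_k<\infty$, let $H_k=(\sigma_0,y_0,\ldots,\sigma_k,y_k)$. Let

$$
W_t=(1-\delta)\sum_{s\ge0}\delta^s\ell_{t+s}
$$

be the discounted average of the remaining terms. If $\sigma_{k+1}<\infty$, define the $k$th *decline* by

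$$
C_k=W_{\sigma_k}-W_{\sigma_{k+1}}=(1-\delta^{\sigma_{k+1}-\sigma_k})(y_k-W_{\sigma_{k+1}})>0.\tag{2.2}
$$

Otherwise put $C_k=0$.

## 3. LADDERS AND DELAYED DISCLOSURE

Both lemmas in this section are proved in Appendix I. The first allows us to recognize a ladder without computing the index. It is a form of the known representation of rewards by prevailing charges; compare Weber (1992) and Bank and El Karoui (2004).

**LEMMA 3.1:** *Let $\ell$ be a bounded, nonincreasing process adapted to $(\mathcal F_t)$, with drop times $\sigma_k$ and levels $y_k$. Then $\ell=L$ almost surely if and only if, for all $k$ and $t$,*

$$
E[(\theta-y_k)(1-\delta^{\sigma_{k+1}-t})\mid\mathcal F_t]\ge0\quad\text{on }\{\sigma_k\le t<\sigma_{k+1}\},\tag{3.1}
$$

*with equality on $\{\sigma_k=t\}$. In that case $E[\theta-W_{\sigma_k}\mid\mathcal F_{\sigma_k}]=0$ on $\{\sigma_k<\infty\}$.*

The second lemma shows that i.i.d. rewards can disclose additional information on any prescribed timetable.

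**LEMMA 3.2:** *Let $Y$ be a random element and let $S_1,S_2,\ldots$ be measurable functions of $Y$, all with values in standard Borel spaces. Let $\rho_1,\rho_2,\ldots$ be real "payments" that are i.i.d. given $Y$, with a uniformly bounded conditional mean $\theta(Y)$. On an extension of the probability space there is an arm of quality $\theta(Y)$ such that, for every $t$:*

(i) *$S_1,\rho_1,\ldots,S_t,\rho_t$ are $\mathcal F_t$-measurable;*

(ii) *$E[\varphi\mid\mathcal F_t]=E[\varphi\mid S_1,\rho_1,\ldots,S_t,\rho_t]$ for every bounded measurable function $\varphi$ of $(Y,\rho_1,\rho_2,\ldots)$.*

The lemma does not conceal the payments, which in the end reveal $\theta$. The main difficulty in what follows is to obtain an exactly prescribed law despite this leak.

## 4. THE ATTAINABLE LADDERS

Since qualities are bounded, we may normalize them to lie in $[0,1]$. A ladder is then a nonincreasing sequence in $[0,1]$ whose first term is nonrandom.

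**THEOREM 4.1:** *Let $\Lambda$ be a probability law on nonincreasing sequences in $[0,1]$ with a nonrandom first term. There is an arm with quality in $[0,1]$ whose ladder has law $\Lambda$ if and only if, for every $k\ge0$,*

$$
(1-y_k)\,\Lambda(\sigma_{k+1}=\infty\mid H_k)\ \ge\ E_\Lambda[C_k\mid H_k]\quad\text{a.s. on }\{\sigma_k<\infty\}.\tag{4.1}
$$

Because $C_k>0$ whenever another drop occurs, (4.1) forces a positive probability that none does. This is the survival property of BS.

PROOF OF NECESSITY: Use the equality in (3.1) at $\sigma_k$. On $\{\sigma_{k+1}<\infty\}$, the last assertion of Lemma 3.1 allows us to replace $\theta$ by $W_{\sigma_{k+1}}$. By (2.2),

$$
E[(\theta-y_k)\mathbf 1\{\sigma_{k+1}=\infty\}\mid\mathcal F_{\sigma_k}]=E[C_k\mid\mathcal F_{\sigma_k}].
$$

Now use $\theta\le1$ and condition on $H_k$. *Q.E.D.*

Sufficiency is proved in Appendix II. The first step represents a sequence with law $\Lambda$ as a random *plan* that may be frozen at one of its levels, with freezing probabilities that pay exactly for the declines of each plan. The first reward discloses the plan. If the plan is never frozen, the arm's quality is the limit of the plan. Otherwise its quality is 1, and the freeze occurs when the principal finds this out. Arms of quality 1 earn their mean through rare prizes, which sometimes identify them ahead of schedule. We cancel these errors by solving an infinite linear system for the prior.

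**COROLLARY 4.1:** *For finite $N$, the laws of play obtained by merging ladders in $N$-armed bandits with qualities in $[0,1]$ are exactly the laws of merges of $N$ independent sequences satisfying the conditions of Theorem 4.1.*

The next corollary shows how little this restricts choices.

**COROLLARY 4.2:** *Let $P^1,\ldots,P^N$ be independent nonincreasing real sequences with nonrandom first terms, and let $\varepsilon>0$. There is an $N$-armed bandit in which the law of the entire infinite sequence of optimal choices is within $\varepsilon$, in total variation, of the law of the merge of $P^1,\ldots,P^N$.*

PROOF: Apply one strictly increasing transformation to put all the sequences in $(0,\eta)$, where $\eta\le1/2$. This does not change their merge. Let $P$ be one of them. Its declines telescope, so $\sum_kC_k(P)\le\eta$. Given $P$, choose $k$ with probability $2C_k(P)$ and hold the sequence constant from $\sigma_k$ onward. With the remaining probability leave it unchanged. Call the result $Z$.

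Since $Z\ge P$, (2.2) gives $C_k(Z)\le C_k(P)\le(1-y_k)\,2C_k(P)$. Also $H_k(Z)=H_k(P)$ whenever $Z$ reaches its $k$th level. Integrating over the sequences $P$ with given $H_k$ shows that the law of $Z$ satisfies (4.1). Realize these $N$ laws by independent arms. The two merges differ with probability at most $2N\eta$. *Q.E.D.*

REMARK: Consider independent arms with arbitrary bounded reward processes and known initial states, as in models of training, fatigue, or depletion. Optimal play is again a merge of independent nonincreasing sequences (Mandelbaum (1986)). By Corollary 4.2, a test of the Bayesian model based on any fixed number of independent, complete choice histories has power no greater than its size against every such alternative.

## 5. QUALITY AND TENURE

Suppose an arm is optimal, and let $\lambda\le G_0$ be the largest index among the other arms. The arm's *tenure* is

$$
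\tau=\min\{t\ge1:G_t<\lambda\}.
$$

In a stationary bandit $\lambda=G_0$, and the optimal strategy without recall produces independent tenures with this law. The following theorem, proved in Appendix III, describes all the ways in which tenure can depend on quality.

**THEOREM 5.1:** *Fix $\lambda\in\mathbb R$ and a joint law for a bounded random variable $\theta$ and a random variable $\tau\in\{1,2,\ldots,\infty\}$. It is the law of quality and tenure for some arm with $G_0\ge\lambda$ if and only if:*

(a) *$\theta\ge\lambda$ almost surely on $\{\tau=\infty\}$;*

(b) *$E[\theta\mid\tau=n]<\lambda$ for every finite $n$ with $\Pr(\tau=n)>0$;*

(c) *$E[(\theta-\lambda)(1-\delta^\tau)]\ge0$.*

*Moreover, $G_0=\lambda$ if and only if (c) holds with equality. If $\Pr(\tau<\infty)>0$, the arm can be chosen so that almost surely $G_t>\lambda$ for $1\le t<\tau$.*

The last assertion means that the construction does not rely on indifference about retaining the arm.

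**COROLLARY 5.1:** *A distribution on $\{1,2,\ldots,\infty\}$ is the tenure distribution of a stationary bandit if and only if it has an atom at $\infty$. Two quality levels suffice.*

PROOF: If $\tau<\infty$ almost surely, (b) contradicts (c). Conversely, put $\theta=\mathbf 1\{\tau=\infty\}$ and $\lambda=\Pr(\tau=\infty)/E[1-\delta^\tau]\in(0,1]$. Then (a) and (b) hold, and (c) holds with equality. *Q.E.D.*

*Example 5.1:* Let $\lambda=0$. Give the pairs $(\theta,\tau)=(2,1)$, $(-3,1)$, and $(-3,100)$ probability $0.1$ each, and give $(1,\infty)$ probability $0.7$. Conditions (a)–(c) hold for every $\delta$. Thus an optimizing principal may always dismiss the best arms after one play, while keeping half of the worst arms for a hundred plays.

## 6. FINITE ARMS

Suppose now that choices are observed for $T$ periods, although the principal's horizon remains infinite. A law $\mu$ on words $w=(w_0,\ldots,w_{T-1})\in\{1,2\}^T$ is *strictly generated* by a two-armed bandit if it is the law of the first $T$ optimal choices and the two indices almost surely differ at each of those dates. Some requirement of this kind is needed, since every strategy is optimal when both arms pay the same constant. The proofs for this section are in Appendix IV.

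**THEOREM 6.1:** *A law $\mu$ on $\{1,2\}^T$ is strictly generated by some two-armed bandit if and only if:*

(a) *the first choice is nonrandom;*

(b) *whenever $\mu(w)>0$, also $\mu(w_0,\ldots,w_t,w_t,\ldots,w_t)>0$ for every $t<T$.*

*In that case both arms can be chosen finite. If every word with the given first choice has positive probability, the types of each arm can in addition be totally and strictly ordered by first-order stochastic dominance.*

Both conditions concern only the support of $\mu$. The model places no restriction on the numerical values of the positive probabilities.

**THEOREM 6.2:** *For any $h_1,\ldots,h_n\in[0,1)$, there is a stationary bandit with finite arms in which $\Pr(\tau=t\mid\tau\ge t)=h_t$ for $t=1,\ldots,n$.*

Lemma 3.2 is unavailable with finitely many types, so these proofs use a different device. Signals are vectors over a large finite field, and a good type draws them from a proper subspace. A linear dependence among the signals is then good news, and the dimension of the subspace controls when that news arrives.

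## 7. CONCLUSION

Independence and geometric discounting make optimal play a merge of independent ladders. The further hypothesis that the principal learns about fixed types from i.i.d. rewards adds exactly the survival inequality (4.1). Any other prediction about choices must come from restrictions on the reward distributions or the prior.

Three questions remain. First, Theorem 5.2 of BS shows that monotone likelihood ratios exclude Example 5.1, but we do not know all the ladders or tenure distributions attainable under that assumption. Second, wages in matching models reveal posterior means, so it would be useful to characterize their joint law with tenure. Third, the description in Corollary 4.1 is in terms of latent sequences. For three or more arms, we do not have an equivalent list of conditions stated directly on choice probabilities.

## APPENDIX I

### I.1. Proof of Lemma 3.1

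Suppose $\ell=L$. On $\{\sigma_k\le t<\sigma_{k+1}\}$ we have $G_t\ge y_k$, with equality if $t=\sigma_k$. Also $\sigma_{k+1}$ is the first time after $t$ at which the index is below $y_k$. So (3.1) and its equality case follow from (B).

Conversely, assume these conditions and put $e_t=E[\theta-W_t\mid\mathcal F_t]$. On $\{\sigma_k\le t<\sigma_{k+1}\}$,

$$
\theta-W_t=(\theta-y_k)(1-\delta^{\sigma_{k+1}-t})+\sum_{j>k:\,\sigma_j<\infty}\delta^{\sigma_j-t}(\theta-y_j)(1-\delta^{\sigma_{j+1}-\sigma_j}).
$$

Each term of the sum has conditional mean zero. Hence $e_t\ge0$, with equality at drop times. This proves the last assertion of the lemma.

Inequality (3.1) gives $G_t\ge\ell_t$. Since $\ell$ is nonincreasing, every stopping time $\nu>t$ satisfies

$$
(\theta-\ell_t)(1-\delta^{\nu-t})\le(\theta-W_t)-\delta^{\nu-t}(\theta-W_\nu),
$$

where the last term is zero if $\nu=\infty$. The conditional mean of the right side is $e_t-E[\delta^{\nu-t}e_\nu\mid\mathcal F_t]$, which is nonpositive when $t$ is a drop time. Thus $G_t=\ell_t$ at every drop time, including time zero. It follows that $L=\ell$. *Q.E.D.*

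### I.2. Proof of Lemma 3.2

Encode each $S_n$ measurably and injectively as a sequence of bits $(b_{ni})_{i\ge1}$. For each $m\ge1$, take the field of order $2^{m+1}$ and identify the binary strings of length $m$ with distinct nonzero elements of it. For each triple $(n,i,m)$, draw a polynomial $\phi_{nim}$ over this field, of degree at most $n-1$, with constant term $b_{ni}$. All other coefficients are uniform, mutually independent, and independent of $Y$ and the payments. The type consists of $Y$ and all these polynomials.

At play $t$, draw an independent sequence $\xi_t$ of fair bits, and write $\xi_t|m$ for its first $m$ bits. Put

$$
X_t=\big(\xi_t,\ (\phi_{nim}(\xi_t|m))_{n,i,m}\big).
$$

The pairs $(X_t,\rho_t)$ are i.i.d. given the type.

Almost surely, $\xi_1|m,\ldots,\xi_t|m$ are distinct for some $m$. Interpolation then recovers $\phi_{nim}$ for all $i$ and all $n\le t$. So $X_1,\ldots,X_t$ determine $S_1,\ldots,S_t$.

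For $n>t$, each $\phi_{nim}$ has been evaluated at no more than $n-1$ distinct nonzero points. The corresponding vectors $(x,x^2,\ldots,x^{n-1})$ are linearly independent. The values at these points are therefore independent and uniform, whatever the constant term. Hence the conditional law of $(X_1,\ldots,X_t)$, given $Y$ and all the payments, depends only on $(S_1,\ldots,S_t)$.

It remains to combine signal and payment into one number. Let $c$ be a Borel injection of the space of pairs $(X,\rho)$ into $[0,1)$. With independent uniform variables $V_t$ on $[0,1)$, set

$$
r_t=c(X_t,\rho_t)+\lfloor\rho_t-c(X_t,\rho_t)+V_t\rfloor.
$$

Then $|r_t-\rho_t|\le1$, and averaging over $V_t$ gives $\rho_t$. The rewards are thus i.i.d. given the type, with mean $\theta(Y)$. The fractional part of $r_t$ determines $(X_t,\rho_t)$, which proves (i). The conditional law of $(r_1,\ldots,r_t)$, given $Y$ and all the payments, depends only on $(S_s,\rho_s)_{s\le t}$. Together with (i), this proves (ii). *Q.E.D.*

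## APPENDIX II

### Proof of Sufficiency in Theorem 4.1

If $y_0=1$, then (4.1) excludes any drop, and an arm that always pays 1 will do. Assume $y_0<1$.

Let $n(\ell)\in\{0,1,\ldots,\infty\}$ be the number of strict decreases of $\ell$. For finite $k\le n(\ell)$, let $\ell^{[k]}$ be $\ell$ held constant from $\sigma_k$ onward, and put $\ell^{[\infty]}=\ell$. Define $c_k=C_k/(1-y_k)$ if $n(\ell)>k$, and $c_k=0$ otherwise.

*Step 1: The plan.* We construct a random nonincreasing sequence $P$ and a random variable $\kappa\in\{k:k<n(P)\}\cup\{\infty\}$ such that $Z=P^{[\kappa]}$ has law $\Lambda$ and

$$
p_k:=\Pr(\kappa=k\mid P)=E[c_k(Z)\mid P].\tag{II.1}
$$

For $\ell$ with $n(\ell)=k<\infty$, define

$$
\Phi(\ell,d\ell')=\frac{c_k(\ell')\,\Lambda(d\ell'\mid H_k=H_k(\ell))}{\Lambda(n=k\mid H_k=H_k(\ell))}.
$$

Put $\Phi(\ell,\cdot)=0$ if $n(\ell)=\infty$. Do the same on the null set of values of $H_k$ at which (4.1) fails or the conditional law is not concentrated on the conditioning value. Elsewhere (4.1) makes the denominator positive and the total mass of $\Phi(\ell,\cdot)$ at most one. This measure is carried by sequences $\ell'$ with $n(\ell')>k$ and $\ell'^{[k]}=\ell$. Moreover,

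$$
\int_{\{n(\ell)=k\}}\Lambda(d\ell)\,\Phi(\ell,d\ell')=c_k(\ell')\,\Lambda(d\ell').\tag{II.2}
$$

Draw $Z$ from $\Lambda$ and run the Markov chain with kernel $\Phi$ from $Z$, halting with the missing probability at each step. If it halts, let $P$ be its last state. Otherwise each move preserves the existing drops and adds at least one. Every coordinate is then eventually constant, and we let $P$ be the limit. Put $\kappa=n(Z)$ if the chain moves at least once, and $\kappa=\infty$ if it does not. Then $Z=P^{[\kappa]}$.

Let $\Gamma(\ell,\cdot)$ be the law of $P$ when the chain starts at $\ell$. By the Markov property and (II.2), for every Borel set $B$,

$$
\Pr(\kappa=k,\ P\in B)=\int c_k(\ell')\Gamma(\ell',B)\Lambda(d\ell')=E[c_k(Z);\,P\in B].
$$

This is (II.1).

From now on, probabilities and expectations are conditional on $P$, and $\sigma_k$, $y_k$, $n$, and $\Delta_k=\sigma_{k+1}-\sigma_k$ refer to $P$.

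We claim that $p_k>0$ for every $k<n$. For such $k$, $c_k(Z)>0$ exactly when $\kappa>k$. So (II.1) shows that $\Pr(\kappa=k)$ and $\Pr(\kappa>k)$ are either both zero or both positive. Since $\Pr(\kappa\ge0)=1$, induction on $k$ shows that both are positive.

*Step 2: Quality.* Let $y_*=\lim_tP_t<1$. Put $\theta=1$ if $\kappa<\infty$, and $\theta=y_*$ otherwise. For finite $k\le n$, let

$$
d_k=E[\theta-W_{\sigma_k}(Z);\,\kappa\ge k].
$$

For $k<n$, (II.1) gives $d_k-d_{k+1}=(1-y_k)p_k-E[C_k(Z)]=0$. If $n$ is finite, then $\kappa\ge n$ means $\kappa=\infty$, and so $d_n=0$. If $n$ is infinite, bounded convergence gives $d_k\to E[\theta-y_*;\,\kappa=\infty]=0$. Hence every $d_k$ is zero. Using $d_{k+1}=0$ and (2.2), we obtain

$$
(1-\delta^{\Delta_k})\,E[y_k-\theta;\,\kappa>k]=E[C_k(Z)]=(1-y_k)p_k\qquad(k<n).\tag{II.3}
$$

*Step 3: Payments.* We now generate $\kappa$ afresh, with the same conditional law, from i.i.d. payments. For $j<n$, put

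$$
m_j=\min_{k\le j}\,(1-\delta)\delta^{\Delta_k}p_k,\qquad \varepsilon_j=2^{-j-3}m_j,\qquad q_j=\varepsilon_j/\sigma_{j+1}.
$$

These numbers are positive, and

$$
\sum_{j\ge k}\varepsilon_j\le m_k/4\le(1-\delta)\delta^{\Delta_k}p_k/4.\tag{II.4}
$$

Draw a *class* $J\in\{j:j<n\}\cup\{\infty\}$, with probabilities $w_j=\Pr(J=j)$ to be chosen. Class $\infty$ always pays $y_*$. Class $j<\infty$ pays the *prize* $y_*+(1-y_*)/q_j$ with probability $q_j$ at each play, and pays $y_*$ otherwise. Its mean payment is 1.

If $J<\infty$, let $\zeta$ be the earlier of $\sigma_{J+1}$ and the time of the first prize, and define $\kappa$ by $\sigma_\kappa<\zeta\le\sigma_{\kappa+1}$. If $J=\infty$, put $\zeta=\kappa=\infty$. In both cases the mean payment is the $\theta$ of Step 2.

Let $A$ be the matrix with entries $a_{kj}=\Pr(\kappa=k\mid J=j)$ for $k,j<n$. Its columns sum to one. Class $j$ pays a prize in its first $\sigma_{j+1}$ plays with probability at most $\varepsilon_j$. Therefore

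$$
a_{kj}=0\quad(k>j),\qquad a_{kj}\le\varepsilon_j\quad(k<j),\qquad 1-a_{jj}\le\varepsilon_j.
$$

In the norm $\|v\|=\sup_k|v_k|/p_k$, we have $|v_j|\le\|v\|$, so (II.4) gives $\|I-A\|\le1/4$. Thus

$$
w=\sum_{i\ge0}(I-A)^ip
$$

solves $Aw=p$, satisfies $\|w-p\|\le1/3$, and is measurable in $P$. In particular every $w_j$ is positive. Summing the equations gives $\sum_jw_j=\sum_kp_k\le1$. Assign the remaining probability to $J=\infty$. The new pair $(P,\kappa)$ then has the law constructed in Step 1. Hence $Z=P^{[\kappa]}$ has unconditional law $\Lambda$, and (II.3) holds.

*Step 4: Verification.* Apply Lemma 3.2 to these payments, with $Y=(P,J)$ and

$$
S_t=\big(P,\ \mathbf 1\{J<\infty,\ \sigma_{J+1}\le t\}\big).
$$

For the resulting arm, $\zeta$ is a stopping time and $Z_t=P_{\min(t,\zeta-1)}$ is adapted. On $\{\zeta>t\}$, with $t\ge1$, part (ii) of that lemma shows that conditioning on $\mathcal F_t$ amounts to conditioning on $P$ and $\{\zeta>t\}$. We check the conditions of Lemma 3.1 for $Z$ given $P$. The condition at $t=0$ then follows by averaging over $P$.

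On $\{\zeta\le t\}$ we have $\theta=1$, and $t$ is not a drop time of $Z$. So the condition holds there.

Now consider $\{\zeta>t\}$, and let $\sigma_k\le t<\sigma_{k+1}$. If $k=n$, then $J=\infty$ and $\theta=y_k$, so (3.1) holds with equality. If $k<n$, then $Z$ never drops again when $\kappa=k$, and next drops at $\sigma_{k+1}$ when $\kappa>k$. By (II.3), the left side of (3.1), multiplied by $\Pr(\zeta>t)$, equals

$$
(1-y_k)\left[\Pr(\kappa=k,\ \zeta>t)-p_k\,\frac{1-\delta^{\sigma_{k+1}-t}}{1-\delta^{\Delta_k}}\right].\tag{II.5}
$$

This is zero when $t=\sigma_k$. When $t>\sigma_k$, the fraction is at most

$$
\frac{1-\delta^{\Delta_k-1}}{1-\delta^{\Delta_k}}\le1-(1-\delta)\delta^{\Delta_k}.
$$

The event $\{\kappa=k,\ \zeta\le t\}$ requires a class $j\ge k$ to pay a prize before $\sigma_{j+1}$. By (II.4), its probability is at most $(1-\delta)\delta^{\Delta_k}p_k/4$. Hence (II.5) is positive.

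Lemma 3.1 now shows that $Z$ is the ladder of the arm. *Q.E.D.*

## APPENDIX III

### Proof of Theorem 5.1

*Necessity.* Write $\theta_t=E[\theta\mid\mathcal F_t]$. On $\{\tau=n\}$ we have $\theta_n\le G_n<\lambda$, which gives (b). Fact (B) gives (c), and also the assertion about equality.

By the strong law of large numbers, $\theta$ is a function of the reward sequence, so $\theta_t\to\theta$ in $L^1$. From (2.1),

$$
0\le G_t-\theta_t\le E[\,|\theta-\theta_t|\mid\mathcal F_t]/(1-\delta).
$$

Thus $G_t\to\theta$ in $L^1$. Since $G_t\ge\lambda$ for all $t$ on $\{\tau=\infty\}$, (a) follows.

*Sufficiency.* If $\tau=\infty$ almost surely, let the arm pay $\theta$ at every play. Otherwise put

$$
b_n=E[\lambda-\theta;\,\tau=n],\qquad b=\sum_{n<\infty}(1-\delta^n)b_n,\qquad g=E[\theta-\lambda;\,\tau=\infty].
$$

By (b) and (c), $g\ge b>0$. Define a *review date* $D$ as follows. If $\tau<\infty$, let $D=\tau$. If $\tau=\infty$, let $D=n$ with probability $(1-\delta^n)b_n/b$, independently of $\theta$.

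Let $|\theta|\le c$. Given $Y=(\theta,\tau,D)$, let the payments be $\pm M_D$ with probabilities $(1\pm\theta/M_D)/2$, where the constants $M_n>c$ remain to be chosen. Apply Lemma 3.2 with $S_t=(D,\mathbf 1\{\tau\le t\})$. Then $\tau$ is a stopping time of the resulting arm.

Fix $n$ with $\Pr(D=n)>0$, so that $b_n>0$. On $\{D=n\}$, the likelihood of any $t$ payments lies between $2^{-t}(1-c/M_n)^t$ and $2^{-t}(1+c/M_n)^t$. So for fixed $t$, as $M_n\to\infty$, the conditional expectation of a bounded function of $Y$ given $\mathcal F_t$ converges to its conditional expectation given $S_1,\ldots,S_t$. The convergence is uniform over histories. There are three cases on $\{D=n\}$.

First, suppose $1\le t<n$. The variables $S_1,\ldots,S_t$ reveal only $D$, and

$$
E[(\theta-\lambda)(1-\delta^{\tau-t});\,D=n]=(g/b)(1-\delta^n)b_n-(1-\delta^{n-t})b_n>0.
$$

For large $M_n$, the stopping time $\tau$ therefore shows that $G_t>\lambda$ at all these dates.

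Second, suppose $t\ge n$ and $\tau=\infty$. The principal knows that $\tau=\infty$. By (a) and $g>0$, her posterior is carried by $\{\theta\ge\lambda\}$ and gives positive probability to $\{\theta>\lambda\}$. So $G_t\ge\theta_t>\lambda$.

Third, suppose $\tau=n$. Write $E[\theta\mid\tau=n]=\lambda-2\eta$ with $\eta>0$, and choose $m\ge1$ so that $\delta^m(c+|\lambda|)<(1-\delta)\eta$. For large $M_n$, we have $\theta_s\le\lambda-\eta$ for $n\le s<n+m$ on this event. Every stopping time $\nu>n$ then satisfies

$$
\begin{aligned}
E[(\theta-\lambda)(1-\delta^{\nu-n})\mid\mathcal F_n]
&=(1-\delta)E\Big[\sum_{n\le s<\nu}\delta^{s-n}(\theta_s-\lambda)\,\Big|\,\mathcal F_n\Big]\\
&\le-(1-\delta)\eta+\delta^m(c+|\lambda|)<0.
\end{aligned}
$$

Hence $G_n<\lambda$.

Each $M_n$ must meet only finitely many requirements, so all can be met. Then $\tau=\min\{t\ge1:G_t<\lambda\}$, and $G_t>\lambda$ for $1\le t<\tau$. Finally, (c) and (B) give $G_0\ge\lambda$. *Q.E.D.*

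## APPENDIX IV

### IV.1. Two Lemmas on Finite Arms

A *signal model* consists of finitely many types, a prior, a distribution on a finite alphabet for each type, and a quality $\theta_\omega$ for each type. Qualities need not be means of signals. The index is defined by (2.1), using i.i.d. signals in place of rewards. Adjoining independent noise to the signals does not change it.

The denominator in (2.1) is at least $1-\delta$, and dates more than $m$ periods ahead contribute $O(\delta^m)$. The ratio is therefore continuous in the qualities and the finite-dimensional distributions, uniformly over stopping rules. In particular, the index after a given history is jointly continuous in the prior, the signal distributions, and the qualities, wherever that history has positive probability.

Fix $T\ge2$. Extend a vector $u=(u_0,\ldots,u_{T-1})$ by zeros, and put $W_t=(1-\delta)\sum_s\delta^su_{t+s}$. Call $u$ a *schedule* if $W_0>W_1>\cdots>W_T=0$. Every positive nonincreasing vector is a schedule. For $t<T$, let

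$$
g_t(u)=\max_{t<n\le T}\frac{W_t-\delta^{n-t}W_n}{1-\delta^{n-t}}.
$$

The ratio is the discounted average of $u_t,\ldots,u_{n-1}$. So $g_t(u)=u_t$ if $u$ is nonincreasing from $t$ onward.

**LEMMA IV.1:** *Let $u$ be a schedule and $\varepsilon>0$. There is a signal model in which every history has positive probability, together with a set of "ordinary" histories closed under taking prefixes, with the following properties. The first $T-1$ signals form an ordinary history with probability greater than $1-\varepsilon$. For $t<T$, the index after an ordinary history of length $t$ differs from $g_t(u)$ by less than $\varepsilon$. After any other history of length $t$, it exceeds $1/\varepsilon$.*

PROOF: The alphabet is $\mathbb F_q^T$. A type is a linear subspace, and it emits a uniformly distributed element of itself. Given its dimension $d$, the subspace is uniformly distributed. Each $d<T$ has prior probability $\eta(W_d-W_{d+1})$ and quality $1/\eta$. Dimension $T$ has probability $1-\eta W_0$ and quality 0. A history is ordinary if its vectors are linearly independent. We choose $\eta$ small and then $q$ large. The probability assertion is then clear.

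Given $d$, a history of length $t<T$ and rank $s$ has likelihood zero if $d<s$. Otherwise its likelihood is

$$
q^{-dt}\prod_{i=0}^{s-1}\frac{q^d-q^i}{q^T-q^i}=(1+o(1))\,q^{-Tt}\,q^{(T-d)(t-s)}\qquad(q\to\infty).
$$

If $s<t$, comparison with $d=T-1$ shows that the posterior probability of $d=T$ tends to zero. The index then tends to $1/\eta$, which exceeds $1/\varepsilon$ for small $\eta$.

If $s=t$, the posterior on $d$ tends to the prior conditioned on $d\ge t$. At every history, the posterior on $d$ and the law of the next rank depend only on the current length and rank. The index can therefore be computed using rules that observe only ranks. As $q\to\infty$, the rank at each future date $n$ equals $\min(n,d)$ with probability tending to one. By continuity, it suffices to compute the index in this limiting model.

There, any rule stops dimension $T$ at some nonrandom date $n\in(t,\infty]$, and must stop every $d\ge n$ at that same date. Its denominator in (2.1) is $1-\delta^{n-t}+O(\eta)$, uniformly over rules. With $W_\infty=0$, its numerator is at most

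$$
\frac{(W_t-W_n)+W_n(1-\delta^{n-t})}{1-\eta W_0+\eta W_t}=\frac{W_t-\delta^{n-t}W_n}{1+O(\eta)}.
$$

Equality holds for the rule that continues forever after a linear dependence. Dates $n>T$ give no larger limiting ratio than $n=T$. Hence the index tends to $g_t(u)$ as $\eta\to0$. *Q.E.D.*

**LEMMA IV.2:** *Let $(u^w)_{w\in\mathcal S}$ be a finite family of schedules, let $X$ be a compact set of strictly positive probability vectors on $\mathcal S$, and let $\varepsilon>0$. There are finitely many reward distributions with a common finite support, priors $\pi^w$ over them, a label in $\mathcal S$ for each reward value, and a prefix-closed set of ordinary histories, each bearing a single label, such that:*

(i) *Under $\pi^w$, the first $T-1$ rewards form an ordinary history with label $w$ with probability greater than $1-\varepsilon$.*

(ii) *For every $x\in X$, under the prior $\sum_wx_w\pi^w$, the initial index lies strictly between $\min_wg_0(u^w)-\varepsilon$ and $\max_wg_0(u^w)+\varepsilon$. For $0<t<T$, the index after an ordinary history of length $t$ with label $w$ differs from $g_t(u^w)$ by less than $\varepsilon$. After any other history of length $t$, it exceeds $1/\varepsilon$.*

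*The distributions can also be totally and strictly ordered by stochastic dominance, provided we allow two unlabeled "blank" rewards and apply (ii) to histories with their blanks deleted.*

PROOF: Take the models of Lemma IV.1 for the schedules $u^w$ on disjoint alphabets. Label each letter by its model, and let $\pi^w$ be the corresponding prior. In a mixture, the first signal reveals $w$. So after a nonempty history with one label, the index is that of the corresponding model. Initially, the numerators and denominators in (2.1) are averages over $w$, and stopping rules can be chosen separately for each $w$. The initial index thus lies between the smallest and largest initial indices of the components.

Add one type that is uniform on all the letters and has quality $2/\varepsilon$, and give it a small weight in every $\pi^w$. A history with two different labels identifies this type. By continuity and compactness of $X$, the other required strict inequalities persist. Every history now has positive probability, so all the inequalities survive sufficiently small changes in distributions and qualities. Make such a change so that all types have full support and distinct qualities.

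To obtain rewards, adjoin to each letter $a$ a conditionally independent sign $e=\pm1$, with probability $(1+e\theta_\omega/M)/2$. Pay $eM+c(a)$, where $c$ is an injection of the alphabet into $(0,1/M)$. For $M>1$ the reward identifies $(a,e)$, and its mean is within $1/M$ of $\theta_\omega$. As $M\to\infty$, this arm converges to the signal model with an independent fair coin adjoined. So (i) and (ii) hold for large $M$.

For stochastic dominance, replace the preceding paragraph by the following construction. Add two blank letters, $+$ and $-$, each with probability $\gamma/2$ under every type, and multiply all other probabilities by $1-\gamma$. Blanks do not affect posteriors. For small $\gamma>0$, continuity gives (i), and gives (ii) with blanks deleted.

Now change the probabilities of the blanks to $\gamma(1\pm\theta_\omega/M)/2$, and let them pay $\pm M/\gamma$. Split each remaining letter into $m$ equally likely copies. Give these copies distinct payments in $(0,1/M)$, with every $j$th copy paying less than every $(j+1)$th copy. The copy number is independent noise, and mean rewards are within $1/M$ of the qualities. So for large $M$ the required inequalities hold for every $m$. If $\theta_\omega>\theta_{\omega'}$, the distribution functions satisfy

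$$
F_{\omega'}(z)-F_\omega(z)\ge\frac{\gamma(\theta_\omega-\theta_{\omega'})}{2M}-\frac1m\qquad\text{for }-M/\gamma\le z<M/\gamma,
$$

and they agree elsewhere. For large $m$ the right side is positive for every such pair. *Q.E.D.*

We will use the following observation to pass from approximate to exact probabilities. Let $\mu$ be a strictly positive probability vector on $\mathcal S$ with least entry $\mu_*$. Let $X$ be the set of probability vectors with all entries at least $\mu_*/2$. Suppose $\varepsilon\le\mu_*/16$, and let $\Pi$ be a stochastic matrix on $\mathcal S$ with diagonal entries at least $1-2\varepsilon$. Then

$$
x\Pi=\mu\quad\text{for some }x\in X.\tag{IV.1}
$$

Indeed, $I-\Pi$ has norm at most $4\varepsilon$ when acting on row vectors with the $\ell^1$ norm. So $x=\mu\Pi^{-1}$ exists, its entries sum to one, and $\|x-\mu\|_1\le4\varepsilon/(1-4\varepsilon)<\mu_*/2$.

### IV.2. Proof of Theorem 6.1

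*Necessity.* The initial indices are nonrandom and different, which gives (a). Suppose the choices through date $t$ are $w_0,\ldots,w_t$, so that arm $w_t$ has the strictly larger index at date $t$. Apply the necessity part of Corollary 5.1 to this arm, with its current posterior as the prior. With positive conditional probability its index never falls below its current value, and then it is played forever. This gives (b).

*Sufficiency.* The case $T=1$ is trivial. Let $T\ge2$, let the first choice be arm 1, and let $\mathcal S$ be the support of $\mu$. For $w\in\mathcal S$ and $0\le i<T$, let $j_i(w)$ be the number of 2's that precede the $(i+1)$th 1 in $w$. If there is no such 1, put $j_i(w)=T$. Define positive nonincreasing schedules by

$$
u^w_i=2(T-j_i(w))+1,\qquad v_j=2(T-j)\qquad(0\le i,j<T).
$$

Then $u^w_0=2T+1$, and $u^w_i>v_j$ exactly when $j\ge j_i(w)$. So the first $T$ choices in the merge of $u^w$ and $v$ spell $w$.

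Take $X$ as in (IV.1) and $\varepsilon<\min\{\mu_*/16,\ 1/(2T+2)\}$. Construct arm 1 by Lemma IV.2 from the family $(u^w)$, and arm 2 from the single schedule $v$.

For every $x\in X$, arm 1 is played first. Let $w$ be the label of its first reward. While both arms have ordinary histories, their indices differ by less than $1/2$ from the current terms of $u^w$ and $v$, which are distinct integers. The choices therefore follow $w$. If the history of the arm just played ceases to be ordinary, its index exceeds $2T+2$ for the rest of the window, and it is kept to the end.

Thus all choices are strict, and they are a function of the rewards that does not depend on $x$. By (b), the resulting word always lies in $\mathcal S$. Let row $w$ of $\Pi$ be the law of this word when arm 1's type is drawn from $\pi^w$. By Lemma IV.2(i), $\Pi_{ww}>1-2\varepsilon$. The law of optimal choices under the weights $x$ is $x\Pi$, and by (IV.1) it equals $\mu$ for some $x\in X$.

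Finally, suppose $\mathcal S$ contains every word beginning with 1, and use the stochastically ordered arms of Lemma IV.2. A blank leaves the relevant terms of the schedules unchanged. Choices are therefore still strict and do not depend on $x$. The resulting word begins with 1, so it lies in $\mathcal S$, and again $\Pi_{ww}>1-2\varepsilon$. The same argument applies. *Q.E.D.*

### IV.3. Proof of Theorem 6.2

Let $T=n+1$. The hazards prescribe a law $\mu$ for $\min(\tau,T)$. Its support $\mathcal S\subset\{1,\ldots,T\}$ contains $T$, since every $h_t<1$. Put $\beta=\delta^{T-1}$. For $w\in\mathcal S$, define

$$
u^w_0=3-\beta,\qquad u^w_t=3\quad(1\le t<w),\qquad u^w_t=1\quad(w\le t<T).
$$

This is a schedule, because it is positive and nonincreasing from date 1 onward and $W_1\le3(1-\beta)<u^w_0$. We have $g_t(u^w)=u^w_t$ for $t\ge1$, and

$$
2<g_0(u^w)\le3-(1-\delta)\beta.
$$

Apply Lemma IV.2 with $X$ as in (IV.1) and $\varepsilon<\min\{\mu_*/16,\ (1-\delta)\beta/2\}$. For every $x\in X$, the index after an ordinary history with label $w$ is above the initial index at dates $1\le t<w$, and below it at date $w$ if $w<T$. After any history of length less than $T$ that is not ordinary, it is above the initial index.

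In the stationary bandit, $\min(\tau,T)$ is therefore a function of the rewards that does not depend on $x$. It equals either the first label or $T$, so it lies in $\mathcal S$. Under $\pi^w$ it equals $w$ with probability greater than $1-\varepsilon$. By (IV.1), some $x\in X$ gives it the law $\mu$. *Q.E.D.*
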